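# The FastICA algorithm without moment assumptions: convergence, limit laws and the threshold of consistency

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work concerns FastICA with the "kurtosis" nonlinearity, applied to data standardized with the sample mean and sample covariance. The existing theory requires at least four finite moments. We show that the standardization makes this requirement unnecessary. For arbitrary independent sources with nonzero, possibly infinite, kurtosis, the deflation algorithm converges from random starts, and the symmetric algorithm converges from its output. The outputs recover the standardized sources, with a distribution-free finite-sample error bound. The estimated demixing matrix is consistent whenever the sources have finite means, and more generally whenever $x\,\mathbb P(|s_i|>x)\to0$. For regularly varying tails, this condition is also necessary as soon as one source has finite variance. We also locate the threshold when all variances are infinite, and derive the non-Gaussian limit laws. In contrast, the "tanh" and "gauss" iterations stall at their initial matrix when all variances are infinite.

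## I. Introduction

Independent Component Analysis (ICA) recovers independent signals from an unknown linear mixture [1]. Its best-known algorithm is FastICA [2], [3], which centers and whitens the observations and then runs a fixed-point iteration. The deflation version finds the sources one after another, while the symmetric version updates all of them together.

The accuracy of FastICA is well understood for light-tailed sources [4]–[7]. In particular, Wei [7] derived the asymptotic covariance of the generalized symmetric algorithm and showed that empirical standardization changes the answer. For the "kurtosis" nonlinearity, that theorem assumes eight finite moments.

Signals in acoustics and finance are often modeled with much heavier tails. The sample kurtosis then diverges, and so may the sample covariance. No population iteration is left to compare with the empirical one. This difficulty has motivated special algorithms, notably that of Anderson, Goyal, Nandi and Rademacher [8], [9] for sources with a finite moment of order greater than one.

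We ask under what conditions FastICA itself works, and obtain three answers.

1. Recovering the standardized signals requires no moments.
2. Estimating the demixing matrix requires only a finite mean. This is essentially sharp: one Cauchy source mixed with one uniform source already gives an inconsistent estimator.
3. The usual ranking of the nonlinearities is reversed for sources of infinite variance. The "kurtosis" iteration needs logarithmically many steps, whereas the bounded nonlinearities hardly move.

The proofs condition on the empirical distribution of each source, so that only the order of its samples is random. Standardization then controls every cross-cumulant relative to the sample kurtoses. Since these kurtoses may differ by a factor as large as the sample size, we develop a perturbation analysis whose constants do not depend on their ratios.

Section II presents the model, and Section III recalls the algorithms. Section IV gives the convergence theorem. Section V treats consistency and limit laws and reviews related work. Section VI concludes. The longer proofs are in the appendices.

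## II. ICA data model and method

We write $\mathbb E_N f=N^{-1}\sum_{t=1}^N f(t)$ and $\|f\|_k=(\sum_t|f(t)|^k)^{1/k}$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm. The notation $X\asymp_P Y$ means that $X/Y$ and $Y/X$ are both $O_P(1)$, and $\Rightarrow$ denotes convergence in distribution.

### A. Data model and standardization

We observe
$$y(t)=Hs(t),\qquad t=1,\dots,N,$$
where $H$ is an invertible $d\times d$ matrix and $d\ge2$. The vectors $s(t)$ are i.i.d., with independent nondegenerate components. No integrability is assumed.

Let $\bar y$ be the sample mean and $\widehat C=\mathbb E_N(y-\bar y)(y-\bar y)^{\mathsf T}$. The standardized data are
$$x(t)=\widehat C^{-1/2}(y(t)-\bar y).$$
For the analysis, we also standardize each source empirically:
$$z_i=s_i-\bar s_i,\qquad \hat\sigma_i^2=\mathbb E_Nz_i^2,\qquad u_i=z_i/\hat\sigma_i .$$
Put
$$R=\mathbb E_Nuu^{\mathsf T},\qquad m_i=\mathbb E_Nu_i^4\in[1,N],\qquad \kappa_i=m_i-3,\qquad \varsigma_i=\operatorname{sign}\kappa_i .$$

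### B. Two measures of performance

An orthogonal matrix $W$ gives the estimator $\widehat B=W\widehat C^{-1/2}$, the gain matrix $G=\widehat BH$ and the outputs $Wx=Gz$. Define the *standardized gain*
$$\Gamma=G\operatorname{diag}(\hat\sigma_1,\dots,\hat\sigma_d),\qquad\text{so that}\qquad Wx=\Gamma u,\quad \Gamma R\Gamma^{\mathsf T}=I .$$
The difference $\Gamma-I$ measures the error in the signals. The error in the demixing matrix is measured by the *cross-talk*
$$\chi_{ij}=\frac{G_{ij}}{G_{ii}}=\frac{\Gamma_{ij}}{\Gamma_{ii}}\,\frac{\hat\sigma_i}{\hat\sigma_j},\qquad i\ne j. \tag{1}$$

**Definition 1.** The estimator is *consistent* if, after relabeling its rows, $\chi_{ij}\to0$ in probability for all $i\neq j$. Equivalently, its suitably rescaled rows converge to those of $H^{-1}$.

The two measures are equivalent when all variances are finite, but not in general.

## III. Variants of the FastICA algorithm

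### A. One-unit FastICA with deflation

For a nonlinearity $g$ and a unit vector $w$, the basic update is
$$w^+=\mathbb E_N\big[g'(w^{\mathsf T}x)w-g(w^{\mathsf T}x)x\big]. \tag{2}$$
Each stage of the deflation algorithm works in the orthogonal complement of the rows already found. It starts from an independent uniform unit vector of that subspace. It then repeatedly applies (2), projects onto the subspace and normalizes.

### B. Symmetric FastICA

The symmetric algorithm applies (2) to every row of an orthogonal matrix $W$, obtaining $W^+$. It then replaces $W$ by
$$\widehat{\mathcal F}(W)=(W^+W^{+\mathsf T})^{-1/2}W^+ .$$
The generalized version allows a different nonlinearity in each row.

Except in Section V-D, we use the "kurtosis" nonlinearity $g(x)=x^3$. Then
$$w^+=-T(w,w,w,\cdot),$$
where $T$ is the empirical fourth cumulant tensor of $x$. Both algorithms commute with changes of row signs, and convergence is understood up to such signs.

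## IV. Convergence of the algorithm

### A. Assumption

In asymptotic statements, $d$ and the source distributions are fixed, and we make one assumption.

**(A)** Each source has either an infinite fourth moment or a nonzero fourth cumulant.

**Lemma 2.** *Under (A), $|\kappa_i|/m_i$ converges almost surely to a positive constant, and $\liminf\hat\sigma_i>0$ almost surely. If $s_i$ has finite variance, then $m_i/N\to0$ almost surely. Otherwise $\mathbb E_N|u_i|\to0$ almost surely.*

*Proof.* If the variance is finite, the strong law shows that $m_i$ tends to the standardized fourth moment, which lies in $[1,\infty]\setminus\{3\}$. Moreover, $m_i\le\max_tu_i(t)^2=o(N)$.

If the variance is infinite, then $\mathbb E_Ns_i^2\to\infty$. For every $L$,
$$\mathbb E_N|s_i|\le L+(\mathbb E_N\mathbf 1_{|s_i|>L})^{1/2}(\mathbb E_Ns_i^2)^{1/2}.$$
Hence $\mathbb E_N|s_i|=o((\mathbb E_Ns_i^2)^{1/2})$. It follows that $\hat\sigma_i^2\sim\mathbb E_Ns_i^2$ and $\mathbb E_N|u_i|\to0$. Hölder's inequality gives $m_i\ge(\mathbb E_N|u_i|)^{-2}\to\infty$. ∎

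### B. A distribution-free convergence theorem

Let $\mathcal M$ be the σ-field generated by the $d$ marginal empirical distributions of the sources.

**Theorem 3.** *There is an absolute constant $C$ with the following property. Let $0<\rho,p\le1$, $D=2d/(\rho p)$ and $N\ge D^C$. Condition on $\mathcal M$, and suppose that $\hat\sigma_i>0$ and $|\kappa_i|\ge\rho m_i$ for all $i$. With conditional probability at least $1-p$, the matrix $\widehat C$ is invertible and the following statements hold.*

*(i) Every stage of the deflation algorithm converges. If each stage is run for at least $C\log N$ iterations, then, after reordering the rows and changing their signs,*
$$|\Gamma_{ij}-\delta_{ij}|\le\frac{D^C}{\big(N\max(m_i,m_j)\big)^{1/4}}\qquad\text{for all }i,j. \tag{3}$$

*(ii) Started at this output, the symmetric algorithm converges geometrically, with ratio at most $1/2$. The standardized gain of its limit also satisfies (3). This gain depends neither on $H$ nor on the random starts.*

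*Proof.* See Appendix A. ∎

We call the limit in (ii) the *symmetric FastICA estimator*, and label its rows as in (3).

**Remark 4.** By Lemma 2 and (3), the $i$th output $\hat s_i$ of either algorithm satisfies
$$\mathbb E_N(\hat s_i-u_i)^2=O_P\big((Nm_i)^{-1/2}\big)=O_P(N^{-1/2})$$
for all source distributions obeying (A). A large sample kurtosis improves the bound. On the event of the theorem, the last assertion of (ii) also gives affine equivariance.

## V. Asymptotic analysis

### A. Linear expansion of the estimator

For $i\ne j$, put $\xi_{ij}=\mathbb E_N[(u_i^3-m_iu_i)u_j]$ and
$$L_{ij}=\frac{\varsigma_i\xi_{ij}-\varsigma_j\xi_{ji}-|\kappa_j|R_{ij}}{|\kappa_i|+|\kappa_j|}. \tag{4}$$

**Theorem 5.** *On the event of Theorem 3, the symmetric estimator satisfies*
$$|\Gamma_{ij}-L_{ij}|\le D^CN^{-1/2}(m_im_j)^{-1/4}. \tag{5}$$
*Moreover, $\mathbb E[L_{ij}\mid\mathcal M]=0$ and*
$$\mathbb E[L_{ij}^2\mid\mathcal M]=\frac1{N-1}\,\frac{v_i+v_j+\kappa_j^2}{(|\kappa_i|+|\kappa_j|)^2},\qquad v_i=\mathbb E_Nu_i^6-m_i^2-(\mathbb E_Nu_i^3)^2. \tag{6}$$

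*Proof.* See Appendix B. ∎

The second fraction in (6) is the asymptotic variance formula of [7] for the cubic nonlinearity, with sample moments in place of expectations. It therefore has an exact finite-sample meaning even when none of those expectations exists.

### B. Main result

We say that $s_i$ is *regularly varying with index* $\alpha>0$ if $\mathbb P(|s_i|>x)=x^{-\alpha}\ell(x)$, with $\ell$ slowly varying, and if $\mathbb P(s_i>x)/\mathbb P(|s_i|>x)$ has a limit as $x\to\infty$.

**Theorem 6.** *Assume (A).*

*(i) The deflation and symmetric estimators are consistent if every source satisfies*
$$x\,\mathbb P(|s_i|>x)\to0\qquad(x\to\infty). \tag{7}$$
*In particular, finite means suffice. If $\mathbb E|s_i|^r<\infty$ with $1<r\le4/3$, then $\chi_{ij}=O_P(N^{1/r-1})$, whatever the tails of the other sources.*

*(ii) If some source has finite variance, and some regularly varying source violates (7), then the symmetric estimator is not consistent.*

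*(iii) Suppose that each source is regularly varying with index $\alpha_i<2$, or has finite variance, in which case we set $\alpha_i=2$. Suppose that $\alpha_{\max}\ne1$. The symmetric estimator is consistent if*
$$\frac1{\alpha_{\min}}-\frac1{\alpha_{\max}}<\min\Big(1,\frac1{\alpha_{\max}}\Big), \tag{8}$$
*and is not consistent if the reverse strict inequality holds.*

*Proof.* We prove (i) here, and (ii) and (iii) in Appendix D. Hölder's inequality gives $1\le(\mathbb E_N|u_i|^{4/3})^{3/4}m_i^{1/4}$. Therefore
$$\frac{\hat\sigma_i}{(Nm_i)^{1/4}}\le\frac{\|z_i\|_{4/3}}N\le\frac{2\|s_i\|_{4/3}}N. \tag{9}$$
By (1), (3) and Lemma 2, we obtain $\chi_{ij}=O_P(\|s_i\|_{4/3}/N)$.

Under (7), the probability that $\max_t|s_i(t)|>N$ tends to zero, and
$$\mathbb E\sum_t|s_i(t)|^{4/3}\mathbf 1_{|s_i(t)|\le N}\le\frac{4N}3\int_0^Nx^{1/3}\,\mathbb P(|s_i|>x)\,dx=o(N^{4/3}).$$
Thus $\|s_i\|_{4/3}=o_P(N)$. This argument uses (7) only for source $i$. The stated rate follows from $\|s_i\|_{4/3}\le\|s_i\|_r=O_P(N^{1/r})$. ∎

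Condition (7) is the classical condition for the weak law of large numbers with suitable centering. When $\alpha_{\max}>1$, condition (8) reads $\alpha_{\max}<2\alpha_{\min}$. Thus it is the disparity between the tails that causes inconsistency.

When $\alpha_{\max}<1$, the leading error comes from subtracting the sample mean, as Appendix D shows. This contrasts with the light-tailed case, where empirical centering can only reduce the asymptotic variance [7].

### C. Limiting distributions

Let $s_i$ be regularly varying with index $\alpha$, and choose $a_N$ with $N\,\mathbb P(|s_i|>a_N)\to1$. Let $\Theta_1<\Theta_2<\cdots$ be the arrival times of a unit-rate Poisson process. Put $P_l=\pm\Theta_l^{-1/\alpha}$, with independent signs distributed according to the tail balance of $s_i$.

Let $\zeta_1,\zeta_2,\dots$ be independent copies of $s_j-\mathbb Es_j$, independent of $P$. In the cases below, define
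$$\Pi_k=\sum_lP_l^k,\qquad Y=\sum_l\Big(\frac{\Pi_2}{\Pi_4}P_l^3-P_l\Big)\zeta_l,\qquad Z=\sum_lP_l^3\zeta_l .$$
Write $\sigma_k^2$ and $\kappa_k^\infty$ for the variance and excess kurtosis of $s_k$, when they are finite.

**Theorem 7.** *Assume (A), and let $j\ne i$. The symmetric estimator has the following limits, whatever the tails of the other $d-2$ sources.*

*(a) If $\alpha<2$ and $\mathbb E|s_j|^r<\infty$ for some $r>\max(1,\alpha)$, then*
$$\Big(1+\frac{m_j}{m_i}\Big)\frac{N\hat\sigma_j^2}{a_N}\,\chi_{ij}\Rightarrow Y .$$
*The first factor is $O_P(1)$, and tends to $1$ if $s_j$ has finite variance.*

*(b) If $2<\alpha<4$ and $\mathbb Es_j^4<\infty$, then*
$$a_N\chi_{ij}\Rightarrow\frac{\sigma_i^2}{\sigma_j^2}\,\frac Z{\Pi_4}.$$

*(c) If $4<\alpha<6$ and $\mathbb Es_j^6<\infty$, then*
$$\frac N{a_N^3}\,\chi_{ij}\Rightarrow\frac{\operatorname{sign}(\kappa_i^\infty)\,Z}{\sigma_i^2\sigma_j^2(|\kappa_i^\infty|+|\kappa_j^\infty|)} .$$

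*Each limit is almost surely nonzero.*

*Proof.* See Appendix C. ∎

In case (b), $|\Gamma_{ij}|\asymp_P(Nm_i)^{-1/4}$, so the order of (3) is attained. For $\mathbb P(|s_i|>x)\sim cx^{-\alpha}$ and a light-tailed $s_j$, the rates are as follows.

| Tail index of $s_i$ | Order of $\chi_{ij}$ |
|---|---|
| $0<\alpha<2$ | $N^{1/\alpha-1}$ |
| $2<\alpha<4$ | $N^{-1/\alpha}$ |
| $4<\alpha<6$ | $N^{3/\alpha-1}$ |

The rate is not monotone in $\alpha$. It is close to $N^{-1/2}$ near $\alpha=2$ and $\alpha=6$, but close to $N^{-1/4}$ near $\alpha=4$.

*Example 1.* Let $s_1$ be standard Cauchy and let $s_2$ be uniform with unit variance. By Remark 4, the first output matches $u_1$ with mean square error $O_P(1/N)$. However, $a_N\sim2N/\pi$, so $\chi_{12}\Rightarrow2Y/\pi$. The demixing row remains random in the limit. The interference it lets through is negligible only in comparison with the energy of the Cauchy source.

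### D. Bounded nonlinearities

The "tanh" and "gauss" nonlinearities are commonly preferred for their robustness [3]. The next result covers both.

**Proposition 8.** *Suppose that all sources have infinite variance. Let each $g_i$ be bounded, with a bounded continuous derivative and $g_i'(0)>0$. Then the generalized symmetric FastICA map satisfies*
$$\sup_{W\in\mathbb O(d)}\|\widehat{\mathcal F}(W)-W\|=O_P\Big(\max_j\mathbb E_N|u_j|\Big)=o_P(1).$$
*If the sources are regularly varying with indices below $2$, this is $O_P(N^{1/2-1/k})$ for every $k\in(\max(1,\alpha_{\max}),2)$.*

*Proof.* Lemma 9 in Appendix A gives $R\to I$ in probability. Since $\|x\|=\|R^{-1/2}u\|$, Lemma 2 yields
$$h:=\mathbb E_N\|x\|=O_P\Big(\max_j\mathbb E_N|u_j|\Big)=o_P(1).$$
Write $W^+=\Lambda_WW-\mathbb E_N[g(Wx)x^{\mathsf T}]$, where $\Lambda_W=\operatorname{diag}(\mathbb E_Ng_i'(w_i^{\mathsf T}x))$. By Markov's inequality, $\Lambda_W\to\operatorname{diag}(g_i'(0))$ uniformly in $W$. The second term has norm at most a constant times $h$.

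When $\Lambda_W$ is positive, the orthogonal polar factor of $\Lambda_WW$ is $W$. The polar factor is Lipschitz on compact sets of invertible matrices, which proves the first claim. The second follows from (17) in Appendix C. ∎

Consequently, any fixed stopping tolerance is met at the first step with probability tending to one. For regularly varying sources with indices below $2$, moving a constant distance takes a number of iterations that is at least a power of $N$.

### E. Related work

The analyses of cubic FastICA in [4]–[7] expand around a population kurtosis, and so need at least four moments. Auddy and Yuan [12] obtain optimal dependence on the dimension with modified procedures, assuming more than eight moments. The finite-sample theory for the recent Wasserstein contrast of [13] assumes more than four.

For heavy tails, Chen and Bickel [10] showed that prewhitening can remain valid when it is followed by a characteristic-function contrast. Shereshevski, Yeredor and Messer [11] observed that heavy tails can accelerate source separation.

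The closest finite-sample result is [8], which gives a polynomial-time algorithm under a moment of order greater than one. It needs no moments when the mixing matrix has orthogonal columns. Its method, developed further in [9], replaces whitening by a construction from convex geometry and then damps the data. Theorems 3 and 6 show that unmodified FastICA is consistent throughout the former range, and at its endpoint.

Several of our tools have classical origins. The permutation variance identity is a case of Hoeffding's formula [17]. The Poisson series method comes from [18], and related methods were applied to sample correlations in [19]. The unperturbed one-unit dynamics are from [2].

Perturbation bounds for tensor deflation appear in [14], [15]. They require a perturbation that is small compared with the *smallest* kurtosis. This fails here: a cross-cumulant may have order $\sqrt N$ while some kurtosis remains bounded. Our weighted estimates follow the spirit of the relative perturbation theory of graded matrices [16].

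## VI. Conclusion

Empirical standardization allows cubic FastICA to separate signals without any moment assumption. The demixing matrix is estimated consistently under the condition for the weak law of large numbers. For regularly varying tails, we have located the threshold of consistency and derived limit laws.

Some questions remain. The symmetric iteration was started from the deflation output, and its behavior from an arbitrary start is not covered. The polynomial dependence on $d$ was not optimized. Necessity was proved only under regular variation, and Theorem 6(iii) leaves out the case $\alpha_{\max}=1$ and the case of equality in (8).

## Appendix A. Proof of Theorem 3

### A. Preliminary results

Given $\mathcal M$, the sequences $u_1,\dots,u_d$ are fixed vectors subjected to independent uniform permutations. Put $\eta=N^{-1/4}$ and $q_i=m_i^{1/4}$. Then
$$1\le q_i\le1/\eta,\qquad \rho q_i^4\le|\kappa_i|\le2q_i^4 .$$

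In Appendices A and B, the notations $a\lesssim b$ and $a=O(b)$ mean $|a|\le D^cb$ for an absolute constant $c$. A number is *small* if it is at most $D^{-c}$ for a sufficiently large absolute $c$. Since $D\ge4$ and $D\ge d$, these conventions absorb numerical constants and sums over a bounded number of indices.

Define
$$|v|_*=\sum_iq_i|v_i|,\qquad \|E\|_*=\sum_{i,j}\max(q_i,q_j)|E_{ij}|,\qquad \tau_{ijkl}=\frac{q_iq_jq_kq_l}{\min(q_i,q_j,q_k,q_l)} .$$
The norm $\|\cdot\|_*$ is submultiplicative, is invariant under transposition and dominates the spectral norm. Each row $E_i$ satisfies $|E_i|_*\le\|E\|_*$. The weight $\tau_{ijkl}$ is at least the product of any three of $q_i,q_j,q_k,q_l$, and at most the product of all four.

Let $T^\circ$ be the diagonal tensor with entries $\kappa_i$. Call a symmetric tensor $T$ *$\varepsilon$-diagonal* if
$$|T_{ijkl}-T^\circ_{ijkl}|\le\varepsilon\tau_{ijkl}$$
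for all indices. For $\varepsilon\le1$, this implies
$$|T(v_1,\dots,v_4)|\le3\prod_n|v_n|_*,\qquad |(T-T^\circ)(v_1,\dots,v_4)|\le\varepsilon\prod_n|v_n|_* . \tag{10}$$
If $|f_n|_*\le\delta\le1$ for $n=1,\dots,4$, expanding into fifteen terms gives
$$|T(e_i+f_1,e_j+f_2,e_k+f_3,e_l+f_4)-T_{ijkl}|\le45\,\delta\,\tau_{ijkl}. \tag{11}$$

**Lemma 9.** *Let $f_1,\dots,f_k$, with $k\ge2$, be vectors of sample mean zero, permuted independently and uniformly. Then*
$$\mathbb E\big(\mathbb E_N[f_1\cdots f_k]\big)^2\le\frac1{N-1}\prod_l\mathbb E_Nf_l^2 .$$
*If $f,f'$ share one permutation and $g,g'$ share an independent one, all with sample mean zero, then*
$$\mathbb E\big[\mathbb E_N(fg)\,\mathbb E_N(f'g')\big]=\frac{\mathbb E_N(ff')\,\mathbb E_N(gg')}{N-1}.$$

*Proof.* The expectation of $f(t)f'(t')$ is $\mathbb E_N(ff')$ if $t=t'$, and $-\mathbb E_N(ff')/(N-1)$ otherwise. Expanding produces the factor
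$$\frac1N+\frac{N-1}N\Big(\frac{-1}{N-1}\Big)^k.$$
It equals $1/(N-1)$ for $k=2$, and is no larger for $k>2$. ∎

Let
$$K_{ijkl}=\mathbb E_N[u_iu_ju_ku_l]-R_{ij}R_{kl}-R_{ik}R_{jl}-R_{il}R_{jk}$$
be the empirical cumulant tensor of $u$. Note that $K_{iiii}=\kappa_i$. Consider the bounds
$$\begin{aligned}\|R-I\|_*&\le\varepsilon,\\ |K_{iijk}|&\le\varepsilon q_i^2q_k&&(j\ne i,\ k\text{ arbitrary}),\\ |K_{ijkl}|&\le\varepsilon&&(i,j,k,l\text{ distinct}).\end{aligned} \tag{12}$$

**Lemma 10.** *With conditional probability at least $1-p/2$, the bounds (12) hold with $\varepsilon=D^c\eta$ for an absolute constant $c$.*

*Proof.* For distinct indices,
$$\begin{aligned}K_{iiij}&=\mathbb E_N[(u_i^3-\mathbb E_Nu_i^3)u_j]-3R_{ij},\\ K_{iijj}&=\mathbb E_N[(u_i^2-1)(u_j^2-1)]-2R_{ij}^2,\\ K_{iijk}&=\mathbb E_N[(u_i^2-1)u_ju_k]-2R_{ij}R_{ik}.\end{aligned}$$
The inequality $\|u_i\|_6\le\|u_i\|_4$ gives $\mathbb E_Nu_i^6\le\eta^{-2}q_i^6$. Lemma 9, Chebyshev's inequality and a union bound therefore give
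$$R_{ij}\lesssim\eta^2,\quad K_{iiij}\lesssim\eta q_i^3,\quad K_{iijj}\lesssim\eta^2q_i^2q_j^2,\quad K_{iijk}\lesssim\eta^2q_i^2,\quad K_{ijkl}\lesssim\eta^2 .$$
Since $\eta q_j\le1$ for all $j$, these imply (12). ∎

Suppose that (12) holds with $\varepsilon$ small. Then $K$ is $\varepsilon$-diagonal, $R$ is invertible, and the binomial series gives $\|R^{-1/2}-I\|_*\lesssim\varepsilon$.

The vectors $x$ and $R^{-1/2}u$ differ by an orthogonal transformation. The algorithms commute with such transformations, and the random starts are rotation invariant. We may therefore take $x=R^{-1/2}u$, so that $\Gamma=WR^{-1/2}$. By (11), the cumulant tensor of $x$ is $O(\varepsilon)$-diagonal.

### B. The deflation algorithm

**Lemma 11.** *Let $T$ be $\varepsilon$-diagonal on $\mathbb R^J$, where $J\subset\{1,\dots,d\}$, $|J|\ge2$, and $\varepsilon\ge\eta$ is small. Put $q=\max_{j\in J}q_j$. Consider the normalized iteration of $w\mapsto T(w,w,w,\cdot)$ from a uniform start.*

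*With probability at least $1-p/(2d)$, it converges up to sign, and there is $a\in J$ such that every iterate after $C\log N$ steps satisfies, up to sign,*
$$\|w-e_a\|\lesssim\varepsilon/q. \tag{13}$$
*Any unit vector satisfying (13) is row $a$ of an orthogonal matrix $U$ with $\|U-I\|_*\lesssim\varepsilon$. In the basis formed by the other rows of $U$, the restriction of $T$ is $(\varepsilon+O(\varepsilon^2))$-diagonal.*

*Proof.* Put $\lambda_j=\kappa_j/q^4$, so that $\rho\le\max_j|\lambda_j|\le2$. Since $\tau\le q^3$ on $J$,
$$q^{-4}T(w,w,w,e_j)=\lambda_jw_j^3+h_j(w),$$
where $h_j$ is a homogeneous cubic with coefficients $O(\varepsilon/q)$.

*The start.* Let $\omega_j=|\lambda_j|^{1/2}|w_j|$, and let $a$ maximize $\omega_j$ at the start. Define
$$\theta=\max_{j\ne a}\frac{\omega_j}{\omega_a},\qquad \psi=\Big(\frac{w_j}{w_a}\Big)_{j\ne a}.$$
Initially $w_j/w_k$ is standard Cauchy for $j\neq k$, so $\log(\omega_j/\omega_k)$ has density at most $1/\pi$. Also, $\mathbb P(|w_j|\le b)\lesssim b$. Hence there is $\gamma=D^{-c}$ such that, with probability at least $1-p/(2d)$, the start satisfies $\omega_a\ge\gamma$ and $\theta\le1-\gamma$. In particular, $|\lambda_a|\ge\gamma^2$.

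*The initial phase.* As long as $\omega_a\ge\gamma/2$ and $\theta\le1$, we have $\|\psi\|\lesssim1$. The unnormalized update has coordinates of modulus $\omega_j^2|w_j|+O(\varepsilon)$, and norm at most $\omega_a^2+O(\varepsilon)$. The next iterate therefore satisfies
$$\omega_a'\ge\omega_a-O(\varepsilon),\qquad \theta'\le\theta^3+O(\varepsilon),\qquad \|\psi'\|\le\theta^2\|\psi\|+O(\varepsilon).$$

For small $\varepsilon$, the first inequality preserves $\omega_a\ge\gamma/2$ for any prescribed constant multiple of $\log D$ steps. The second gives $\theta'\le\max(\theta^2,1/4)$ whenever $\theta\le1-\gamma$. Thus $\theta\le1/2$ after $\lceil\log_2(1/\gamma)\rceil$ steps. The third then brings $\|\psi\|$ below any prescribed $r_0=D^{-c'}$ within a constant multiple of $\log D$ further steps.

*The final phase.* In the coordinates $\psi$, the iteration is
$$\psi_j\mapsto\frac{\lambda_j\psi_j^3+h_j(e_a+\psi)}{\lambda_a+h_a(e_a+\psi)} .$$
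It maps $0$ to a point of norm $O(\varepsilon/q)$. Its derivative on the unit ball is $O(\|\psi\|^2+\varepsilon)$. For a suitable $r_0$ and small $\varepsilon$, it is a $1/2$-contraction of the ball of radius $r_0$. Its fixed point has norm $O(\varepsilon/q)$. Since $\varepsilon/q\ge N^{-1/2}$ and $D\le N$, this proves (13).

*Deflation.* Write $w=w_ae_a+f$, with $w_a>0$ and $f\perp e_a$. Define the orthonormal rows
$$U_a=w,\qquad U_j=e_j-f_je_a-\frac{f_j}{1+w_a}f\quad(j\ne a).$$
By (13), we have $\|U-I\|_*\lesssim\varepsilon$, $|f_je_a|_*\lesssim\varepsilon$ and $|f_jf|_*\lesssim\varepsilon^2$.

Expand $T(U_j,U_k,U_l,U_n)-T_{jkln}$ for indices different from $a$. By (10), terms containing a vector of the type $f_jf$, or two vectors of the type $f_je_a$, are $O(\varepsilon^2\tau_{jkln})$. Each remaining term has the form $f_jT_{akln}$. The entry $T_{akln}$ is off the diagonal, so
$$|f_jT_{akln}|\lesssim(\varepsilon/q)\,\varepsilon q_aq_kq_lq_n\le\varepsilon^2\tau_{jkln}. \qquad ∎$$

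Apply Lemma 11 successively, with failure probability at most $p/2$ in total. The successive parameters satisfy $\varepsilon_1\lesssim\eta$ and $\varepsilon_{n+1}\le\varepsilon_n+D^c\varepsilon_n^2$. For $N\ge D^C$, they remain below $2\varepsilon_1$ through all stages. The last stage is one-dimensional.

Extend each stage's matrix $U^{(n)}$ by the identity. Up to order and signs, the output is $W=U^{(d-1)}\cdots U^{(1)}$. Submultiplicativity gives
$$\|W-I\|_*\le\prod_n(1+\|U^{(n)}-I\|_*)-1\lesssim\eta .$$
Hence $\|\Gamma-I\|_*\lesssim\eta$, which proves Theorem 3(i).

### C. The symmetric algorithm

**Lemma 12.** *There is $r_1=D^{-c}$ with the following property. If $T$ is $\varepsilon$-diagonal on $\mathbb R^d$ with $\varepsilon$ small, then, up to row signs, the symmetric iteration maps*
$$\{e^X:X^{\mathsf T}=-X,\ \|X\|_*\le r_1\}$$
*into itself. It is a $1/2$-contraction in $X$, and its fixed point satisfies $\|X\|_*\lesssim\varepsilon$.*

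*Proof.* Let $X,X'$ be skew matrices in this ball. Write $W=e^X=I+E$ and $W'=e^{X'}=I+E'$. With $S=\operatorname{diag}(\varsigma_a)$, put $M=-SW^+W'^{\mathsf T}$, so that
$$M_{ab}=\varsigma_aT(w_a,w_a,w_a,w_b').$$
If $M$ is symmetric and positive definite, uniqueness of the polar decomposition gives $\widehat{\mathcal F}(W)=-SW'$. We construct such a $W'$.

Fix $a\ne b$ and put $Q=\max(q_a,q_b)$. The expansion of $M_{ab}$ in the rows $E_a$ and $E'_b$ consists of the following terms:

- the constant $\varsigma_aT_{aaab}$, of modulus at most $\varepsilon Q^3$;
- the term $|\kappa_a|E'_{ba}$, which is the only linear term contributed by $T^\circ$;
- linear terms contributed by $T-T^\circ$, of norm $O(\varepsilon Q^3)$ by (10);
- multilinear terms of degree at least two, of norm $O(Q^2)$ by (10).

Here the rows are measured by $|\cdot|_*$. The map $X'\mapsto E'-X'$ has Lipschitz constant $O(r_1)$, and $|\kappa_a|+|\kappa_b|\ge\rho Q^4$. It follows that the skew matrix
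$$\Psi_{ab}(X,X')=X'_{ab}+\frac{M_{ab}-M_{ba}}{|\kappa_a|+|\kappa_b|}$$
satisfies $\|\Psi(0,0)\|_*\lesssim\varepsilon$. It also has Lipschitz constant $O(\varepsilon+r_1)$ in each variable, for the norm $\|\cdot\|_*$.

Choose $r_1$, and then $\varepsilon$, so that this constant is at most $1/3$ and $\|\Psi(0,0)\|_*\le r_1/3$. For each $X$, the equation $X'=\Psi(X,X')$ has a unique solution in the ball, and this solution makes $M$ symmetric. The map $X\mapsto X'$ has Lipschitz constant at most $1/2$. Its fixed point has norm at most $3\|\Psi(0,0)\|_*$.

It remains to check positivity. By (11),
$$M_{aa}\ge\tfrac12\rho q_a^4,\qquad |M_{ab}|\lesssim(\varepsilon+r_1)q_a^3q_b\quad(a\ne b).$$
Since $M_{ab}=M_{ba}$, taking the geometric mean of the two bounds gives
$$|M_{ab}|\lesssim(\varepsilon+r_1)q_a^2q_b^2.$$
For small $r_1$ and $\varepsilon$, the matrix $(M_{ab}/(q_a^2q_b^2))$ is therefore strictly diagonally dominant with positive diagonal. Hence $M$ is positive definite. ∎

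The deflation output satisfies $\|\log W\|_*\lesssim\eta$, so it lies in the ball of Lemma 12 when $N\ge D^C$. The unique fixed point in that ball is determined by $u$, and gives $\|\Gamma-I\|_*\lesssim\eta$. This proves Theorem 3(ii). ∎

## Appendix B. Proof of Theorem 5

We prove a slightly stronger statement: whenever (12) holds with a small $\varepsilon$,
$$\Gamma_{ij}=L_{ij}+O\big(\varepsilon^2/(q_iq_j)\big). \tag{14}$$
Lemma 10 then gives (5).

Write $\Gamma=I+E$. By Lemma 12, $\|E\|_*\lesssim\varepsilon$. Expand $\Gamma R\Gamma^{\mathsf T}=I$ in $E$ and $R-I$. In the $(i,j)$ entry of any product of two or three of these matrices, the first factor is $O(\varepsilon/q_i)$ and the last is $O(\varepsilon/q_j)$. Hence
$$E_{ij}+E_{ji}+R_{ij}=O\big(\varepsilon^2/(q_iq_j)\big). \tag{15}$$

At the fixed point, $\varsigma_iK(\Gamma_i,\Gamma_i,\Gamma_i,\Gamma_j)$ is symmetric in $i,j$, where $\Gamma_i$ denotes row $i$. Put $Q=\max(q_i,q_j)$. By (10),
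$$K(\Gamma_i,\Gamma_i,\Gamma_i,\Gamma_j)=K_{iiij}+\kappa_iE_{ji}+\sum_{k\ne i}K_{iiik}E_{jk}+3\sum_kK_{iijk}E_{ik}+O(\varepsilon^2Q^2).$$
By (12), the two sums are $O(\varepsilon^2q_i^3/q_j)$ and $O(\varepsilon^2q_i^2)$. Consequently,
$$\varsigma_iK_{iiij}+|\kappa_i|E_{ji}=\varsigma_jK_{jjji}+|\kappa_j|E_{ij}+O\big(\varepsilon^2Q^4/(q_iq_j)\big).$$
Eliminate $E_{ji}$ using (15), substitute $K_{iiij}=\xi_{ij}+\kappa_iR_{ij}$, and divide by $|\kappa_i|+|\kappa_j|\ge\rho Q^4$. This proves (14), with (4) written in the equivalent form
$$L_{ij}=\frac{\varsigma_i\xi_{ij}-\varsigma_jK_{jjji}}{|\kappa_i|+|\kappa_j|}. \tag{16}$$

Finally, let $h_i=u_i^3-m_iu_i-\mathbb E_Nu_i^3$. Then $\mathbb E_Nh_i=\mathbb E_N(h_iu_i)=0$ and $\mathbb E_Nh_i^2=v_i$. The numerator of (4) is
$$\varsigma_i\mathbb E_N(h_iu_j)-\varsigma_j\mathbb E_N(u_ih_j)-|\kappa_j|\,\mathbb E_N(u_iu_j).$$
These three terms have conditional mean zero. By Lemma 9 they are uncorrelated, and adding their variances gives (6). ∎

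## Appendix C. Proof of Theorem 7

List the times in decreasing order of $|s_i(t)|$, and pad all sequences with zeros.

**Lemma 13.** *Let $s_i$ be regularly varying with index $\alpha$.*

*(i) We have $s_i/a_N\Rightarrow P$ in $\ell^k$ for every $k>\alpha$. The same holds for $z_i/a_N$ if $k>\max(1,\alpha)$.*

*(ii) Let $k>\max(1,\alpha)$, $1<r\le2$ and $\mathbb E|s_j|^r<\infty$. Let $\phi:\ell^k\setminus\{0\}\to\ell^r$ be continuous and preserve zero entries. Then, jointly with (i),*
$$\sum_t\phi(z_i/a_N)_t\,z_j(t)\Rightarrow\sum_l\phi(P)_l\,\zeta_l .$$

*Proof.* The convergence of any fixed number of signed extreme order statistics to the corresponding $P_l$ is classical [18]. By Karamata's theorem,
$$\mathbb E\sum_t|s_i(t)/a_N|^k\mathbf 1_{|s_i(t)|\le\delta a_N}\to\frac{\alpha}{k-\alpha}\delta^{k-\alpha}.$$
The expected number of remaining terms tends to $\delta^{-\alpha}$. These facts give convergence in $\ell^k$.

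For $\max(1,\alpha)<k'<k$, Hölder's inequality gives
$$\|s_i-z_i\|_k\le N^{1/k-1/k'}\|s_i\|_{k'}=o_P(a_N).$$
This proves (i).

The reordered values of $s_j$ are still i.i.d. and independent of $s_i$. The von Bahr–Esseen inequality [20] states that $\mathbb E|\sum X_t|^r\le2\sum\mathbb E|X_t|^r$ for independent centered variables and $1\le r\le2$. Since $\sum_tc_tz_j(t)=\sum_t(c_t-\bar c)(s_j(t)-\mathbb Es_j)$, it yields
$$\mathbb E\Big|\sum_tc_tz_j(t)\Big|^r\le2^{r+1}\|c\|_r^r\,\mathbb E|\zeta_1|^r .$$
The first $L$ terms in (ii) converge by (i) and the law of large numbers. The displayed bound, applied conditionally on $s_i$, makes the remaining terms negligible as $N\to\infty$ and then $L\to\infty$. ∎

For $\alpha<2$, part (i) and Hölder's inequality imply
$$\sqrt N\hat\sigma_i\asymp_Pa_N,\qquad m_i\asymp_PN,\qquad \mathbb E_N|u_i|=O_P(N^{1/2-1/k})\quad\text{for }k>\max(1,\alpha). \tag{17}$$
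We also use the following identity for distinct sources and exponents $n_l\ge0$:
$$\mathbb E\Big[\mathbb E_N\prod_l|u_l|^{n_l}\,\Big|\,\mathcal M\Big]=\prod_l\mathbb E_N|u_l|^{n_l}. \tag{18}$$
Note that $\mathbb E_N|u_l|^3\le\sqrt N$ always holds, and that $\Gamma_{ii}\to1$ in probability by (3).

*Case (a).* We may assume $r\le2$. Apply Lemma 13 with $k=r$ and
$$\phi(b)=b^3\,\|b\|_2^2/\|b\|_4^4-b,$$
where the cube is taken entrywise. Direct substitution gives
$$\frac{\hat\sigma_i}{\hat\sigma_j}\frac{\xi_{ij}}{m_i}=\frac{a_N}{N\hat\sigma_j^2}Y_N,\qquad Y_N=\sum_t\phi(z_i/a_N)_tz_j(t)\Rightarrow Y .$$
Since $m_i\to\infty$, we have $\varsigma_i=1$ eventually and $|\kappa_i|+|\kappa_j|\sim m_i+m_j$. By (17), it remains to show that the other contributions to $\Gamma_{ij}$ are $o_P(1/(\sqrt N\hat\sigma_j))$.

Take $k\in(\max(1,\alpha),r)$. By (17) and (18), $K_{jjji}/m_i=O_P(N^{-1/k})$. On the other hand,
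$$\sqrt N\hat\sigma_j\le\|s_j\|_r=O_P(N^{1/r}).$$
The second term of (16) is therefore negligible. The remainder in (5), multiplied by $\sqrt N\hat\sigma_j$, is $O_P(\hat\sigma_j/(Nm_j)^{1/4})$. This tends to zero by (9), because $s_j$ has a finite mean.

The assertions about $m_j/m_i$ follow from $m_j\le N$, (17) and Lemma 2.

*Case (b).* Here $q_i\to\infty$, $\eta q_i\to0$, $q_j=O_P(1)$ and $1/a_N\asymp_P\eta/q_i$. Thus $R_{ij}=O_P(\eta^2)$, the term $K_{jjji}/m_i=O_P(\eta/q_i^4)$ and the remainder in (5) are all $o_P(1/a_N)$. Hence
$$\chi_{ij}=(1+o_P(1))\frac{\hat\sigma_i^2}{\hat\sigma_j^2}\,\frac{\sum_tz_i(t)^3z_j(t)}{\sum_tz_i(t)^4}+o_P(1/a_N).$$
Apply Lemma 13 with $k=4$, $r=2$ and $\phi(b)=b^3$.

*Case (c).* Both sample kurtoses converge. By Lemma 9 and (5), the quantities $R_{ij}$, $K_{jjji}$ and the remainder are $O_P(N^{-1/2})=o_P(a_N^3/N)$. Apply Lemma 13 to $\mathbb E_N(u_i^3u_j)$ in (16), with $k=6$, $r=2$ and $\phi(b)=b^3$.

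Finally, given $P$, each of $Y$ and $Z$ is a convergent sum of infinitely many independent nonzero multiples of a fixed nondegenerate variable. By Lévy's theorem [21], a convergent independent sum has no atom if the product of the largest atom masses of its terms is zero. The limits are therefore almost surely nonzero. ∎

## Appendix D. Proof of Theorem 6 (ii) and (iii)

First, no labeling other than that of (3) can be consistent. If row $a$ were assigned to source $\pi(a)$, with all cross-talks less than one in modulus, then $|G_{a\pi(a)}|\ge|G_{aa}|$ for every $a$. Multiplication gives
$$\prod_a|\Gamma_{a\pi(a)}|\ge\prod_a|\Gamma_{aa}|.$$
For $\Gamma$ close to $I$, this forces $\pi$ to be the identity.

*Statement (ii).* A regularly varying source $s_i$ violating (7) has $\alpha\le1$ and $a_N/N\not\to0$. Let $s_j$ have finite variance. Theorem 7(a) gives $|\chi_{ij}|\asymp_Pa_N/N$, which does not tend to zero.

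*Statement (iii), consistency.* Under the stated hypotheses, $\sqrt N\hat\sigma_l$ has order $N^{1/\alpha_l+o(1)}$ in probability for every source. Assume (8), and fix $i\ne j$.

- If $\alpha_i>1$, then $\chi_{ij}\to0$ by the proof of statement (i).
- If $\alpha_i\le1<\alpha_j$, Theorem 7(a) shows that $\chi_{ij}$ has order $N^{1/\alpha_i-2/\alpha_j+o(1)}$. This tends to zero, since (8) reads $\alpha_{\max}<2\alpha_{\min}$.
- If $\alpha_i,\alpha_j\le1$, then (17) and (18) give $R_{ij}=O_P(N^{-1+\delta})$ and $\xi_{ij},\xi_{ji}=O_P(N^\delta)$ for every $\delta>0$. By (4) and (5), $\Gamma_{ij}=O_P(N^{-1+\delta})$. Since $1/\alpha_i-1/\alpha_j<1$, formula (1) gives $\chi_{ij}\to0$.

*Statement (iii), inconsistency.* Assume the reverse of (8). Choose $i,j$ with $\alpha_i=\alpha_{\min}$ and $\alpha_j=\alpha_{\max}$. If $\alpha_j>1$, Theorem 7(a) shows that $|\chi_{ij}|\to\infty$ in probability.

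It remains to treat $\alpha_{\max}<1$. For each source, put
$$b_l=s_l/\|z_l\|_2,\qquad A_l=\sum_tb_l(t),\qquad B_l=\sum_tb_l(t)^3,\qquad \mu_l=\sum_tb_l(t)^4 .$$
Then $u_l=\sqrt N(b_l-A_l/N)$. Fix $k\in(\alpha_{\max},1)$. By Lemma 13, the decreasing rearrangement of $b_l$, with its signs retained, converges in distribution in $\ell^k$ to a normalized Poisson sequence. These limits are independent for different sources. In particular,
$$\mathbb E_N|u_l|=O_P(N^{-1/2}),\qquad m_l/N=\mu_l+o_P(1).$$

By (18), the off-diagonal entries of $R$ are $O_P(1/N)$. Those of $K$ are $O_P(1)$, and are $O_P(N^{-2})$ when all four indices differ. Since every $q_l\asymp_PN^{1/4}$, the bounds (12) hold with $\varepsilon=O_P(N^{-3/4})$. Formula (14) gives
$$\Gamma_{ij}=L_{ij}+O_P(N^{-2}).$$

Next, subadditivity of the $k$th power gives
$$\mathbb E\Big[\Big(\sum_t|b_i(t)b_j(t)|\Big)^k\,\Big|\,\mathcal M\Big]\le\frac{\|b_i\|_k^k\|b_j\|_k^k}N.$$
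Thus $\sum_t|b_i(t)b_j(t)|=O_P(N^{-1/k})=o_P(1/N)$. Substituting $u_l=\sqrt N(b_l-A_l/N)$, we find that only the centering terms remain:
$$NR_{ij}=-A_iA_j+o_P(1),\qquad \mathbb E_N(u_i^3u_j)=-B_iA_j+o_P(1).$$
It follows from (16) that
$$N\Gamma_{ij}=\frac{(\mu_iA_i-B_i)A_j+A_iB_j}{\mu_i+\mu_j}+o_P(1).$$

With positive probability, both limiting normalized Poisson sequences lie in any prescribed $\ell^1$-neighborhood of $\pm(1,0,0,\dots)$. The fraction is then close to $\pm1/2$. Hence
$$\liminf_{N\to\infty}\mathbb P(N|\Gamma_{ij}|>1/4)>0.$$
The ratio $\hat\sigma_i/\hat\sigma_j$ has order $N^{1/\alpha_i-1/\alpha_j+o(1)}$, and $1/\alpha_i-1/\alpha_j>1$. By (1), $\chi_{ij}$ does not tend to zero. ∎

## References

[1] P. Comon, "Independent component analysis, a new concept?" *Signal Processing*, vol. 36, 1994.

[2] A. Hyvärinen and E. Oja, "A fast fixed-point algorithm for independent component analysis," *Neural Computation*, vol. 9, 1997.

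[3] A. Hyvärinen, "Fast and robust fixed-point algorithms for independent component analysis," *IEEE Trans. Neural Networks*, vol. 10, 1999.

[4] P. Tichavský, Z. Koldovský, and E. Oja, "Performance analysis of the FastICA algorithm and Cramér–Rao bounds for linear independent component analysis," *IEEE Trans. Signal Processing*, vol. 54, 2006.

[5] E. Ollila, "The deflation-based FastICA estimator: statistical analysis revisited," *IEEE Trans. Signal Processing*, vol. 58, 2010.

[6] J. Miettinen, S. Taskinen, K. Nordhausen, and H. Oja, "Fourth moments and independent component analysis," *Statistical Science*, vol. 30, 2015.

[7] T. Wei, "A convergence and asymptotic analysis of the generalized symmetric FastICA algorithm," *IEEE Trans. Signal Processing*, vol. 63, 2015; arXiv:1408.0145.

[8] J. Anderson, N. Goyal, A. Nandi, and L. Rademacher, "Heavy-tailed independent component analysis," in *Proc. FOCS*, 2015; arXiv:1509.00727.

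[9] J. Anderson, N. Goyal, A. Nandi, and L. Rademacher, "Heavy-tailed analogues of the covariance matrix for ICA," in *Proc. AAAI*, 2017; arXiv:1702.06976.

[10] A. Chen and P. J. Bickel, "Consistent independent component analysis and prewhitening," *IEEE Trans. Signal Processing*, vol. 53, 2005.

[11] Y. Shereshevski, A. Yeredor, and H. Messer, "Super-efficiency in blind signal separation of symmetric heavy-tailed sources," in *Proc. IEEE Workshop on Statistical Signal Processing*, 2001.

[12] A. Auddy and M. Yuan, "Large dimensional independent component analysis: statistical optimality and computational tractability," arXiv:2303.18156, 2023.

[13] F. Laplante, C. Ambroise, and P. Humbert, "Contrast-free ICA and causal inference via Wasserstein distances to the Gaussian," arXiv:2607.12832, 2026.

[14] A. Anandkumar, R. Ge, D. Hsu, S. M. Kakade, and M. Telgarsky, "Tensor decompositions for learning latent variable models," *J. Machine Learning Research*, vol. 15, 2014.

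[15] C. Mu, D. Hsu, and D. Goldfarb, "Successive rank-one approximations for nearly orthogonally decomposable symmetric tensors," *SIAM J. Matrix Anal. Appl.*, vol. 36, 2015.

[16] J. Barlow and J. Demmel, "Computing accurate eigensystems of scaled diagonally dominant matrices," *SIAM J. Numer. Anal.*, vol. 27, 1990.

[17] W. Hoeffding, "A combinatorial central limit theorem," *Ann. Math. Statist.*, vol. 22, 1951.

[18] R. LePage, M. Woodroofe, and J. Zinn, "Convergence to a stable distribution via order statistics," *Ann. Probab.*, vol. 9, 1981.

[19] R. Davis and S. Resnick, "Limit theory for the sample covariance and correlation functions of moving averages," *Ann. Statist.*, vol. 14, 1986.

[20] B. von Bahr and C.-G. Esseen, "Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$," *Ann. Math. Statist.*, vol. 36, 1965.

[21] P. Lévy, "Sur les séries dont les termes sont des variables éventuelles indépendantes," *Studia Math.*, vol. 3, 1931.
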